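# Inertial positive thresholding: the tradeoff between convergence rate and the number of activated coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative positive thresholding algorithm (IPTA) solves the nonnegative $\ell_1$ regularization problem in $\ell^2$ while making only finitely many coordinates nonzero during its entire run. We determine how far momentum can accelerate the IPTA before this number increases by a polynomial factor. Let $\kappa$ bound the ratio $\|K\|\|h\|/\underline\omega$ formed from the operator, the data and the lower bound on the weights. A solution may have of the order of $\kappa^2$ nonzero entries. We start at zero, use the stepsize $1/\|K\|^2$, and allow any momentum coefficients in $[0,1]$ that are fixed in advance. Every such scheme with worst-case rate $O(n^{-\alpha})$, $1\le\alpha\le2$, is shown to activate at least $c\kappa^{\max\{2,\,5-5/\alpha\}}$ coordinates on some problem. Standard momentum sequences attain this bound up to a constant if $\alpha>5/3$, and up to a factor $\log\kappa$ otherwise. In particular, the worst case for nonnegative FISTA is $\Theta(\kappa^{5/2})$. It occurs on problems where the IPTA activates at most $\sqrt\kappa$ coordinates.

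**KEYWORDS**

Nonnegative sparse optimization; Iterative positive thresholding algorithm; FISTA; Support identification; Lower bounds

## 1. Introduction

A standard model for recovering a sparse nonnegative vector from linear measurements is

$$\min_{u\in\ell_N^2,\ u\ge0}\ \frac12\|Ku-h\|^2+\sum_{k=1}^N\omega_ku_k. \tag{1}$$

Here $\ell^2_N$ is $\mathbb R^N$ or, for $N=\infty$, the space $\ell^2$. The operator $K\neq0$ is bounded and linear with values in a Hilbert space, and $\omega_k\ge\underline\omega>0$. Adapting the iterative soft thresholding algorithm (ISTA) [6], Zhang, Hu, Yu and Wang [14] proposed the IPTA

$$u^{n+1}:=\big(u^n-s_nK^*(Ku^n-h)-s_n\omega\big)_+,\qquad 0<\underline s\le s_n\le\bar s<2/\|K\|^2. \tag{2}$$

They proved strong convergence, and linear convergence under a positive orthogonal sparsity pattern (POSP). Their analysis uses two facts that require no condition on $K$. The objective gap is $O(1/n)$, and the supports eventually lie in a fixed finite set [14, Remark 2 and Lemma 3.8]. Thus the set

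$$\Lambda:=\bigcup_{n\ge1}\operatorname{supp}(u^n)$$

of *activated coordinates* is finite. For a run started at zero, $|\Lambda|$ is the dimension of the smallest coordinate subspace containing the run. It is also the number of columns of $K^*K$ that the run uses.

Momentum improves the first fact. FISTA [4,5] has the rate $O(n^{-2})$, and weaker momentum gives the intermediate rates [1,2]. Its effect on the second fact is less well understood. Finite support identification was proved for the ISTA by Hale et al. [9], in Hilbert spaces by Garrigos et al. [8], and for inertial methods in [10,12]. The paper [8] also obtains linear convergence of the ISTA without assumptions on $K$. These identification results depend on the slack in the optimality conditions, which can be arbitrarily small.

Bareilles and Iutzeler [3] showed that acceleration can disturb identification. The closest work to ours is that of Fountoulakis and Martínez-Rubio [7] on $\ell_1$-regularized PageRank. They give star graphs on which FISTA with constant momentum activates a vertex of high degree that the ISTA avoids. They also bound the degree-weighted work under a confinement hypothesis. These papers do not determine the worst-case size of $|\Lambda|$.

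Here we find the exact exponent of the tradeoff between the rate and $|\Lambda|$. We consider runs from zero with stepsize $1/\|K\|^2$ and predetermined momentum in $[0,1]$, on problems with $\|K\|\|h\|/\underline\omega\le\kappa$. Every scheme with rate $O(n^{-\alpha})$ obeys the lower bound below, and the standard schemes with that rate obey the upper bound.

| Rate $O(n^{-\alpha})$ | Worst-case lower bound | Upper bound |
|---|---|---|
| $1\le\alpha\le5/3$ | $c\kappa^2$ | $C\kappa^2\log\kappa$ |
| $5/3<\alpha\le2$ | $c\kappa^{5-5/\alpha}$ | $C\kappa^{5-5/\alpha}$ |

Within this class, the IPTA can therefore be accelerated to $O(n^{-5/3})$ at a cost that is at most logarithmic, and any larger exponent has a polynomial cost. The upper bounds involve neither the dimension nor a slack. The examples for the exponent $5-5/\alpha$ satisfy the POSP.

Section 2 collects the elementary tools. Section 3 states the main theorem, whose upper and lower bounds are proved in Subsections 3.1 and 3.2.

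## 2. Notation and preliminary results

Let $f$ be the objective of (1), extended by $+\infty$ outside the nonnegative cone. Let $S$ be its solution set, which is nonempty by coercivity, and let $\mathrm d_S$ be the distance to $S$. For $\bar u\in S$, put

$$\bar v:=K^*(h-K\bar u),\qquad J:=\{k:\bar v_k=\omega_k\}\supseteq\operatorname{supp}(\bar u).$$

We quote two results. The IPTA started at zero converges strongly to a point of $S$ [14, Theorem 3.2]. The POSP holds whenever the restriction $K|_J$ to vectors supported in $J$ is injective [14, Lemma 3.4].

We call $\|K\|\|h\|/\underline\omega$ the *ratio* of the problem. Replacing $(K,h,\omega)$ by $(K/\lambda_1,h/\lambda_2,\omega/(\lambda_1\lambda_2))$, and multiplying the stepsizes by $\lambda_1^2$, multiplies all iterates considered here by $\lambda_1/\lambda_2$. This changes neither $\Lambda$ nor the ratio, so we may normalize freely.

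When $\|K\|\le1$, we write

$$Q:=K^*K,\qquad M:=I-Q,\qquad \langle x,y\rangle_M:=\langle Mx,y\rangle,\qquad \|x\|_M^2:=\|x\|^2-\|Kx\|^2 .$$

The first lemma is the quadratic case of the usual proximal gradient inequality; compare [4, Lemma 2.3].

**Lemma 2.1.** *Let $\|K\|\le1$, $y\in\ell_N^2$ and $u:=(y-K^*(Ky-h)-\omega)_+$. Then, for all $x\in\ell^2_N$,*

$$f(x)\ge f(u)+\langle y-u,x-u\rangle_M+\tfrac12\|K(x-u)\|^2, \tag{3}$$

$$f(u)+\tfrac12\|x-u\|^2\le f(x)+\tfrac12\|x-y\|^2. \tag{4}$$

***Proof.*** The vector $y-K^*(Ky-h)-u$ is a subgradient at $u$ of $f-\frac12\|K\cdot-h\|^2$. Adding the exact expansion of the quadratic term at $u$ gives (3). Then (4) follows from $2\langle y-u,x-u\rangle_M\ge\|x-u\|_M^2-\|x-y\|^2$. □

Taking $y=u=\bar u\in S$ in (3) gives

$$\|K(x-\bar u)\|^2\le2(f(x)-\min f). \tag{5}$$

For vectors $x^n$ indexed by an interval $\mathcal I$ of integers, define the seminorm

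$$\mathcal M_{\mathcal I}(x):=\Big(\sum_k\sup_{n\in \mathcal I}|x_k^n|^2\Big)^{1/2}.$$

**Lemma 2.2.** *For each $i\in \mathcal I$, with differences taken inside $\mathcal I$,*

$$\mathcal M_{\mathcal I}(x)\le\|x^i\|+\sum_n\|x^{n+1}-x^n\|, \tag{6}$$

$$\mathcal M_{\mathcal I}(x)^2\le\|x^i\|^2+2\Big(\sum_n\|x^n\|^2\Big)^{1/2}\Big(\sum_n\|x^{n+1}-x^n\|^2\Big)^{1/2}. \tag{7}$$

***Proof.*** For (6), telescope each coordinate and use Minkowski's inequality. For (7), sum the bound

$$\sup_n|x^n_k|^2\le|x_k^i|^2+\sum_n|x_k^{n+1}-x_k^n|\,(|x_k^{n+1}|+|x_k^n|)$$

over $k$ and use the Cauchy–Schwarz inequality. □

## 3. Inertial positive thresholding algorithm

A *momentum sequence* is any sequence $\beta=(\beta_n)_{n\ge0}$ in $[0,1]$, chosen independently of the problem.

**Algorithm IPTA($\beta$).** Set $u^{-1}=u^0:=0$ and $s:=1/\|K\|^2$. For $n\ge0$, compute

$$y^n:=u^n+\beta_n(u^n-u^{n-1}),\qquad u^{n+1}:=\big(y^n-sK^*(Ky^n-h)-s\omega\big)_+ .$$

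Let $\mathcal A_\beta(\kappa)$ be the supremum of $|\Lambda|$ for this algorithm over all problems (1) with ratio at most $\kappa$.

**Definition 3.1.** Let $1\le\alpha\le2$.

(a) The sequence $\beta$ *has rate $\alpha$* if there is $C_0$ such that, for every problem (1),

$$f(u^n)-\min f\le C_0\|K\|^2\,\mathrm d_S(0)^2\,n^{-\alpha}\quad\text{for all }n\ge1 .$$

(b) It is *regular of order $\alpha$* if $\beta_n=(t_n-1)/t_{n+1}$, where $t_0=t_1=1$ and, for some $a\ge1$ and all $n\ge1$,

$$t_{n+1}^2-t_{n+1}\le t_n^2,\qquad a^{-1}n^{\alpha-1}\le t_n\le an^{\alpha-1},\qquad 0\le t_{n+1}-t_n\le an^{\alpha-2}.$$

**Remark 1.** The choice $t_n=((n+1)/2)^{\alpha-1}$ for $n\ge1$, of the type studied in [2], is regular of order $\alpha$. The first condition holds because $t_{n+1}-t_n\le1/2$. For $\alpha=1$ this choice gives the IPTA. The FISTA sequences of [4,5] are regular of order $2$.

**Theorem 3.2.** *Let $1\le\alpha\le2$.*

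(i) *If $\beta$ has rate $\alpha$, then there are $c,\kappa_0>0$, depending only on $\alpha$ and $C_0$, such that*

$$\mathcal A_\beta(\kappa)\ge c\,\kappa^{\max\{2,\,5-5/\alpha\}}\quad\text{for all }\kappa\ge\kappa_0 .$$

*If $\alpha>1$, then at least $c\kappa^{5-5/\alpha}$ activations occur on a finite-dimensional problem of ratio at most $\kappa$ with the following properties. The weights are equal, $|J|\le\sqrt\kappa$, and the POSP holds. The IPTA, started at zero with any stepsizes as in* (2)*, activates at most $\sqrt\kappa$ coordinates.*

(ii) *If $\beta$ is regular of order $\alpha$, then it has rate $\alpha$. Moreover, there is $C$, depending only on $\alpha$ and $a$, such that for all $\kappa\ge2$,*

$$\mathcal A_\beta(\kappa)\le\begin{cases}C\kappa^2\log\kappa,&\alpha\le5/3,\\ C\kappa^{5-5/\alpha},&\alpha>5/3.\end{cases}$$

From now on the inertial iteration is run with $\|K\|\le1$ and $s=1$. We write

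$$d^n:=u^n-u^{n-1},\qquad\gamma_n:=1-\beta_n,\qquad r_n:=f(u^n)-\min f,\qquad \mathcal E_n:=r_n+\tfrac12\|d^n\|_M^2 .$$

Both parts of the theorem use the following energy inequality.

**Lemma 3.3.** *For every momentum sequence and all $n\ge0$,*

$$\mathcal E_n-\mathcal E_{n+1}\ge\frac{\gamma_n}2\big(\|d^n\|_M^2+\|d^{n+1}\|_M^2\big)+\frac12\|Kd^{n+1}\|^2. \tag{8}$$

*Consequently, $f(u^n)+\frac12\|d^n\|^2$ is nonincreasing.*

***Proof.*** By (3) with $y=y^n$ and $x=u^n$,

$$r_n-r_{n+1}\ge\|d^{n+1}\|_M^2-\beta_n\langle d^n,d^{n+1}\rangle_M+\tfrac12\|Kd^{n+1}\|^2 .$$

Using $2\langle d^n,d^{n+1}\rangle_M\le\|d^n\|_M^2+\|d^{n+1}\|_M^2$ gives (8). In turn, (8) gives $r_{n+1}+\frac12\|d^{n+1}\|^2\le\mathcal E_n\le r_n+\frac12\|d^n\|^2$. □

### 3.1. *Upper bound for regular momentum*

In this subsection $\beta$ is regular of order $\alpha$, and all constants depend only on $\alpha$ and $a$. Note that

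$$\gamma_n=\frac1{t_{n+1}}+\frac{t_{n+1}-t_n}{t_{n+1}},\qquad 0\le\frac{t_{n+1}-t_n}{t_{n+1}}\le\frac{a^2}n\quad(n\ge1). \tag{9}$$

The next lemma follows the arguments of [1,4,5]. We give the proof because uniform constants are needed.

**Lemma 3.4.** *For $\bar u\in S$ and $n\ge1$, one has $r_n\le C\|\bar u\|^2n^{-\alpha}$. If $\alpha<2$, the same bound holds for $\mathcal E_n$.*

***Proof.*** Put $z^n:=u^n+(t_n-1)d^n$ and $\nu_n:=t_n^2-t_{n+1}^2+t_{n+1}\ge0$. Apply (4) with $y=y^n$ and $x=(1-t_{n+1}^{-1})u^n+t_{n+1}^{-1}\bar u$. By convexity,

$$t_{n+1}^2r_{n+1}+\tfrac12\|z^{n+1}-\bar u\|^2\le(t_{n+1}^2-t_{n+1})r_n+\tfrac12\|z^n-\bar u\|^2 .$$

Hence $\|u^1-\bar u\|\le\|\bar u\|$ and $t_n^2r_n+\sum_{i=1}^{n-1}\nu_ir_i\le\frac12\|\bar u\|^2$. This settles the case $\alpha=2$ and shows that $\mathcal E_1\le C\|\bar u\|^2$.

Let $\alpha<2$. For large $i$ we have $\nu_i\ge t_{i+1}(1-2ai^{\alpha-2})\ge t_{i+1}/2$. Therefore $\sum_{i\ge1}t_{i+1}r_i\le C\|\bar u\|^2$. By (8) and (9), $\mathcal E_{i+1}\le\mathcal E_i-(\mathcal E_i-r_i)/t_{i+1}$, that is,

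$$t_{i+1}^2\mathcal E_{i+1}\le(t_i^2-\nu_i)\mathcal E_i+t_{i+1}r_i .$$

Summation gives $\sum_{i\ge1}\nu_i\mathcal E_i\le C\|\bar u\|^2$. The claim follows because $\mathcal E_i$ is nonincreasing and $\sum_{i=1}^n\nu_i\ge n^\alpha/C$ for large $n$. □

Let $\alpha<2$. For a power of two $B$, put

$$\Delta_B:=\mathcal E_{B/4}-\mathcal E_{8B},\qquad \tau_B:=\lceil4t_{8B}\rceil+2 .$$

Since $\tau_B$ is of order $B^{\alpha-1}$, there is a power of two $B_0$ such that $\tau_B\le B/32$ for all $B\ge B_0$.

The main step improves the bound on $\sum\|Kd^n\|^2$ given by (8) by the factor $\tau_B/B$. It compares each iterate with one about $\tau_B$ steps in the future. Summing such comparisons is in the spirit of the multipliers of Zames and Falb [13]; see also [11].

**Lemma 3.5.** *Let $\alpha<2$, $B\ge B_0$ and $\tau_B\le\tau\le2\tau_B$. Then*

$$\sum_{n=B}^{3B}\|K(u^{n+\tau}-u^n)\|^2+\tau\sum_{n=B}^{3B}\|Kd^n\|^2\le C\,\frac{\tau_B^2\Delta_B}{B}. \tag{10}$$

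***Proof.*** Choose $\chi_n\in[0,1]$ equal to $1$ on $[B/2,3B]$ and to $0$ outside $[B/4,4B]$, with $|\chi_{n+1}-\chi_n|\le4/B$. By (8) and (9),

$$U:=\sum_{B/4\le n<8B}\|d^n\|_M^2\le2t_{8B}\Delta_B\le\tau_B\Delta_B .$$

For $n,n'\in[B/8,8B)$ with $|n-n'|\le\tau+1$, regularity and (9) give

$$\frac4{\tau-2}\le\gamma_n\le\frac C\tau,\qquad|\gamma_n-\gamma_{n'}|\le\frac CB. \tag{11}$$

We will shift the indices of the weights in the sums

$$c_l:=\sum_n\chi_n\langle d^n,d^{n+l}\rangle_M,\qquad c_l':=\sum_n\chi_n\gamma_n\langle d^n,d^{n+l}\rangle_M,\qquad \Phi_l:=\frac12\sum_n\chi_n\|d^{n+l}-d^n\|_M^2,$$

where $0\le l\le\tau+1$. A shift by $j\le\tau+1$ changes $c_l$ or $\Phi_l$ by $O(jU/B)$. By (11), shifting either or both of the weights in $c'_l$ by at most $\tau+1$ changes it by $O(U/B)$.

Apply (3) with $y=y^n$ and $x=u^{n+1+\tau}$:

$$\tfrac12\|K(u^{n+1+\tau}-u^{n+1})\|^2+r_{n+1}-r_{n+1+\tau}\le\sum_{l=2}^{\tau+1}\langle d^{n+1}-d^n+\gamma_nd^n,\ d^{n+l}\rangle_M .$$

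By (8), the difference $r_{n+1}-r_{n+1+\tau}$ is at least

$$\tfrac12\|d^{n+1+\tau}\|_M^2-\tfrac12\|d^{n+1}\|_M^2+\sum_{l=1}^{\tau}\Big[\frac{\gamma_{n+l}}2\big(\|d^{n+l}\|_M^2+\|d^{n+l+1}\|_M^2\big)+\frac12\|Kd^{n+l+1}\|^2\Big].$$

Multiply by $\chi_n$ and sum over $n$. The terms of the form $\frac12\|K\cdot\|^2$ add up to at least $Z/2$, where $Z$ is the left side of (10). Shifting indices in the remaining terms gives

$$\frac Z2\le c_1-c_{\tau+1}-\sum_{l=2}^{\tau+1}(c_0'-c_l')+O(\tau U/B). \tag{12}$$

Expanding $\|d^{n+l}-d^n\|_M^2$ and using (11), we obtain

$$c_0-c_l=\Phi_l+O(\tau U/B),\qquad c_0'-c_l'\ge\frac4{\tau-2}\Phi_l-O(U/B).$$

Since every $\Phi_l$ is nonnegative, (12) implies

$$\frac Z2\le\Phi_{\tau+1}-\frac4{\tau-2}\sum_{l=2}^{\tau-1}\Phi_l+O(\tau U/B).$$

The triangle inequality and one more shift give $\Phi_{\tau+1}\le2\Phi_l+2\Phi_{\tau+1-l}+O(\tau U/B)$. Averaging this over $l=2,\dots,\tau-1$, we conclude that $Z=O(\tau U/B)$. This proves (10). □

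***Proof of Theorem 3.2(ii).*** Lemma 3.4 gives the rate. For the count, normalize so that $\|K\|=1$, $\underline\omega=1/\kappa$ and $\|h\|\le1$. Then $\mathcal E_0\le f(0)\le1/2$, and $\|\bar u\|\le\sum_k\bar u_k\le\kappa/2$ for $\bar u\in S$.

Put $x^n:=Qu^n$. If coordinate $k$ is nonzero for the first time in $u^{n+1}$, then $y_k^n=0$. Hence

$$1/\kappa<(K^*h-Qy^n)_k\le|(K^*h)_k|+3\sup_i|x_k^i|.$$

Squaring and summing over $\Lambda$ yields

$$|\Lambda|\le\kappa^2\big(1+3\mathcal M_{[0,\infty)}(x)\big)^2. \tag{13}$$

Suppose first that $\alpha=2$. By (5) and Lemmas 3.3 and 3.4, $\|x^n-Q\bar u\|^2\le\min\{1,C\kappa^2n^{-2}\}$. Thus $\|Q\bar u\|\le1$ and $\sum_n\|x^n-Q\bar u\|^2\le C\kappa$. By (8), $\sum_n\|x^{n+1}-x^n\|^2\le1$. Applying (7) to $x^n-Q\bar u$ gives $\mathcal M_{[0,\infty)}(x)^2\le C\sqrt\kappa$, as required.

Now let $\alpha<2$ and $B\ge B_0$. On $[B,2B]$, write $x^n=\bar x^n+\tilde x^n$ with

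$$\bar x^n:=\frac1{\tau_B}\sum_{\tau=\tau_B}^{2\tau_B-1}x^{n+\tau}.$$

Then $\bar x^{n+1}-\bar x^n=(x^{n+2\tau_B}-x^{n+\tau_B})/\tau_B$. By (10) and the Cauchy–Schwarz inequality, the following bounds hold on $[B,2B]$:

$$\sum\|\bar x^{n+1}-\bar x^n\|\le C\sqrt{\Delta_B},\qquad\sum\|\tilde x^n\|^2\le C\frac{\tau_B^2\Delta_B}B,\qquad\sum\|\tilde x^{n+1}-\tilde x^n\|^2\le C\frac{\tau_B\Delta_B}B .$$

In particular, $\|\tilde x^i\|^2\le C\Delta_B$ for some $i\in[B,2B]$. Applying (6) to $\bar x-\bar x^B$ and (7) to $\tilde x$, we get

$$\mathcal M_{[B,2B]}(x-x^B)\le C\sqrt{\Delta_B}\,\big(1+\tau_B^{3/4}B^{-1/2}\big).$$

The interval $[0,B_0]$ contributes at most $B_0$, by (6) and (8). Telescoping over the dyadic intervals therefore gives

$$\mathcal M_{[0,\infty)}(x)\le C+C\sum_{B}\sqrt{\Delta_B}\,\big(1+B^{(3\alpha-5)/4}\big), \tag{14}$$

where $B$ runs over the powers of two from $B_0$ on.

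Put $B_*:=\kappa^{2/\alpha}$. We have $\sum_B\Delta_B\le5\mathcal E_0$, and Lemma 3.4 gives $\Delta_B\le C\min\{1,(B_*/B)^\alpha\}$.

If $\alpha\le5/3$, the terms of (14) with $B\le B_*$ sum to $O(\sqrt{\log\kappa})$ by the Cauchy–Schwarz inequality. The other terms sum to $O(1)$.

If $\alpha>5/3$, then $0<(3\alpha-5)/4<\alpha/2$. Both parts are then bounded by geometric series with sum $O(B_*^{(3\alpha-5)/4})$, so $\mathcal M_{[0,\infty)}(x)^2\le C\kappa^{3-5/\alpha}$.

In both cases (13) gives the assertion. □

### 3.2. *Lower bound for arbitrary momentum*

Now let $\beta$ be any momentum sequence. Define

$$D_0:=0,\qquad D_{n+1}:=\beta_nD_n+1,\qquad X_n:=D_0+\dots+D_n .$$

These are the velocity and the position of the inertial iteration under a constant unit force. Clearly $1\le D_{n+1}\le D_n+1$, and induction gives

$$D_n(D_n+1)\le2X_n. \tag{15}$$

Part (i) of Theorem 3.2 will be deduced from the following result.

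**Theorem 3.6.** *There are absolute constants $c_*>0$ and $C_*\ge2$ with the following property. Suppose that $\bar D:=D_T=\max_{n\le T}D_n\ge C_*$. Then there is a finite-dimensional problem* (1)*, with equal weights and ratio at most $C_*\sqrt{X_T}$, on which:*

(a) *IPTA($\beta$) activates at least $c_*\bar D^{5/2}$ coordinates;*

(b) *the IPTA, started at zero with any stepsizes as in* (2)*, activates at most $\bar D^{1/2}$ coordinates;*

(c) *$|J|\le\bar D^{1/2}$ and $K|_J$ is injective.*

In the construction, one coordinate rises slowly and returns to zero with substantial velocity. The constraint stops it in one step. Momentum carries the resulting oscillation of the residual through about $\bar D^{1/2}$ directions, and each direction activates about $\bar D^2$ small columns. The next three lemmas describe the return to zero, the oscillation, and its absence for the IPTA.

For a real sequence $(a_n)$, let $\xi=\mathcal L(a_n)$ solve

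$$\xi_{-1}=\xi_0=0,\qquad\xi_{n+1}-\xi_n=\beta_n(\xi_n-\xi_{n-1})+a_n .$$

Both $\xi_{n+1}$ and $\xi_{n+1}-\xi_n$ are combinations of $a_0,\dots,a_n$ with nonnegative coefficients, and $\mathcal L(1)=(X_n)$. For $\mu>0$, define scalars $x_n=x_n(\mu)$ by

$$x_{-1}=x_0=0,\qquad\hat x_n:=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\mu)\hat x_n+1 .$$

Thus $x=\mathcal L(1-\mu\hat x_n)$. If $\mu X_{n_0}\le1/4$, then for $0\le n\le n_0$,

$$(1-2\mu X_n)X_n\le x_n\le X_n,\qquad x_n\le\hat x_n\le2X_n,\qquad\tfrac12D_{n+1}\le x_{n+1}-x_n\le D_{n+1}. \tag{16}$$

Indeed, if (16) holds before time $n$, then $1-\mu\hat x_i\in[1-2\mu X_n,1]\subseteq[1/2,1]$ for $i<n$. The three statements at time $n$ then follow in order.

**Lemma 3.7.** *Let $\bar X:=X_{n_0}\ge32$, $\mu_+:=1/(4\bar X)$, $\mu_-:=1/(256\bar X)$ and $x^\pm:=x(\mu_\pm)$. There is $A\in[1,2]$ such that $\zeta:=Ax^+-x^-$ satisfies*

$$\zeta_n\ge0\ \ (n\le n_0),\qquad\zeta_{n_0}=0,\qquad 252^{-2}D_{n_0+1}\le-\zeta_{n_0+1}\le D_{n_0+1}.$$

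***Proof.*** Let $G_n$ be the increments of $\mathcal L(X_n)$, so that $G_1=0$ and $G_{n+1}=\beta_nG_n+X_n$. We claim that $G_n\ge D_nX_{n-1}/3$. The induction step is

$$G_{n+1}\ge\tfrac13(D_{n+1}-1)X_{n-1}+X_n\ge\tfrac13D_{n+1}X_n,$$

where the last inequality uses $D_{n+1}D_n\le2X_n$, a consequence of (15). Since $D_n\le\sqrt{2\bar X}\le\bar X/4$ for $n\le n_0$,

$$\sum_{n=1}^{n_0}G_n\ge\frac16\Big(\bar X^2-\sum_{n=1}^{n_0}D_n^2\Big)\ge\frac{\bar X^2}8 .$$

By (16), $\hat x_n^+\ge X_n/2$. Hence $x^+_{n_0}\le\bar X-\mu_+\bar X^2/16=\frac{63}{64}\bar X$. Also $x_{n_0}^+\ge\bar X/2$ and $\frac{127}{128}\bar X\le x^-_{n_0}\le\bar X$. Therefore

$$A:=x_{n_0}^-/x_{n_0}^+\in[1+\tfrac1{126},\,2],\qquad\zeta_{n_0}=0 .$$

We have $\zeta=\mathcal L(a_n)$ with $a_n:=A-1-A\mu_+\hat x_n^++\mu_-\hat x_n^-$. For $n<n_0$ and either value of $\mu$, (16) gives

$$\hat x_{n+1}-\hat x_n=1-\mu\hat x_n+\beta_{n+1}(x_{n+1}-x_n)\in[D_{n+2}/2,\ D_{n+2}].$$

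As $\mu_-\le A\mu_+/2$, it follows that $a_0\ge a_1\ge\dots\ge a_{n_0}$.

The slopes $\sigma_n:=(\zeta_n-\zeta_{n-1})/D_n$ satisfy $\sigma_1=a_0$ and

$$D_{n+1}\sigma_{n+1}=(D_{n+1}-1)\sigma_n+a_n .$$

By induction, $a_n\le\sigma_{n+1}\le\sigma_n$ for $1\le n\le n_0$. Since $\zeta_0=\zeta_{n_0}=0$, this monotonicity gives $\zeta_n\ge0$ for $n\le n_0$.

Let $n'$ be the first index with $X_{n'}>\bar X/252$. For $1\le n\le n'$,

$$\sigma_n\ge a_{n-1}\ge\tfrac1{126}-X_{n-1}/\bar X\ge\tfrac1{252}.$$

Thus $\zeta_{n'}\ge252^{-2}\bar X$. From $0=\zeta_{n_0}\ge\zeta_{n'}+(\bar X-X_{n'})\sigma_{n_0}$ we get $\sigma_{n_0+1}\le\sigma_{n_0}\le-252^{-2}$. Finally, (16) gives $\sigma_{n_0+1}\ge-1$. □

**The core problem.** Let $\delta>0$ be a sufficiently small absolute constant, and assume $\bar D\ge\delta^{-8}$. All implied constants below are absolute and independent of $\delta$. Put

$$m:=\lfloor\delta^2\bar D^{1/2}\rfloor,\qquad L:=\lfloor\bar D^{1/2}\rfloor,\qquad n_0:=T-4mL-1 .$$

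Then $T-n_0\le5\delta^2\bar D$, and $n_0\ge1$ because $T\ge\bar D$. Iterating the definition of $D_n$ and using $D_{n_0}\le\bar D$, we find

$$\bar D\le T-n_0+\beta_{n_0}\cdots\beta_{T-1}\bar D .$$

The product is thus at least $1-5\delta^2$. Using also $D_{n+1}\le D_n+1$ and (15), we obtain

$$\sum_{n=n_0}^{T-1}\gamma_n=O(\delta^2),\qquad\frac{\bar D}2\le D_n\le\bar D\ \ (n_0\le n\le T),\qquad\frac{\bar D^2}8\le\bar X:=X_{n_0}\le X_T. \tag{17}$$

Take $\mu_\pm$, $x^\pm$, $A$ and $\zeta$ from Lemma 3.7.

In $\mathbb R^{m+2}$, let $q$ be the unit vector in the direction $(0,1,1,\frac1m,\dots,\frac1m)$, and put

$$p:=(\sqrt{1-2\delta^2},\,\delta,\,-\delta,\,0,\dots,0),\qquad p^\pm:=(q\pm p)/\sqrt2 .$$

The vectors $p^\pm$ are orthonormal. Every entry of $p^+$, and every entry of $p^-$ except the first, is at least $1/(5m)$.

Let $V:=\{p,q\}^\perp$, with orthogonal projection $P_V$. The first coordinate vector satisfies $P_Ve_1=\sqrt2\,\delta\psi$ for a unit vector $\psi$. Choose an orthonormal basis $\psi_1,\dots,\psi_m$ of $V$ such that $\psi=m^{-1/2}\sum_j\psi_j$. Define $Q$ by

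$$Qp^\pm=\mu_\pm p^\pm,\qquad Q\psi_j=(2-2\cos\theta_j)\psi_j,\qquad\theta_j:=\frac{\pi(m+j)}{4mL}.$$

With $\mathbf 1$ the all-ones vector, the core problem is (1) with

$$K:=Q^{1/2},\qquad\omega:=\bar D^{-1}\mathbf 1,\qquad h:=K^{-1}(b+\omega),\qquad\text{where }\ b:=\frac{\sqrt2}{\bar D}(Ap^++p^-).$$

On the nonnegative orthant, $f(u)=\frac12\langle Qu,u\rangle-\langle b,u\rangle+\text{const}$.

The eigenvalues of $K$ on $V$ lie between two absolute multiples of $\bar D^{-1/2}$, and $\|Q\|\le1/2$. Since $|\langle p,\mathbf 1\rangle|\le1$ and $|\langle q,\mathbf 1\rangle|\le3$, we obtain with (17)

$$\|P_Vh\|=O\big(\sqrt{m/\bar D}\big)=O(\delta^2),\qquad\|h\|=O\big(\bar X^{1/2}/\bar D\big). \tag{18}$$

For $1\le i\le4m$, put $\phi_i:=m^{-1/2}\sum_j\sin(iL\theta_j)\psi_j$. Orthogonality of the discrete sine transform gives

$$\|\phi_i\|\le1,\qquad\sum_{i=1}^{4m}\phi_i\phi_i^\top=2P_V. \tag{19}$$

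**Lemma 3.8.** *Run the inertial iteration with stepsize $1$ on the core problem. There is a number $F$, lying between two positive absolute constants, such that*

$$P_V(h-Ky^{n_0+iL})=-\sqrt2\,\delta F\phi_i+O(\delta^2)\qquad(1\le i\le4m). \tag{20}$$

***Proof.*** *Step 1: the first contact with the constraint.* Without the projection, the iterates would be

$$z^n:=\frac{\sqrt2}{\bar D}\big(Ax_n^+p^++x_n^-p^-\big).$$

The first entry of $z^n$ is $p_1\zeta_n/\bar D$, and the other entries are nonnegative for $n\le n_0+1$. By Lemma 3.7, $u^n=z^n$ for $n\le n_0$, and

$$u^{n_0+1}=z^{n_0+1}+Fe_1,\qquad F:=-p_1\zeta_{n_0+1}/\bar D,\qquad u_1^{n_0}=u_1^{n_0+1}=0 .$$

By (17), $252^{-2}/4\le F\le1$. By (16) and (17),

$$\|d^{n_0}\|=O(1),\qquad\|b-Qu^{n_0}\|=O(1/\bar D),\qquad\langle p^\pm,u^{n_0}\rangle\ge\bar D/12. \tag{21}$$

*Step 2: the other coordinates stay positive.* For $n_0\le n\le T$, Lemma 3.3 and the expansion of $f$ at $u^{n_0}$ give

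$$\|d^n\|^2+\|K(u^n-u^{n_0})\|^2\le\|d^{n_0}\|^2+2\langle b-Qu^{n_0},u^n-u^{n_0}\rangle=O\Big(1+\max_{n_0\le i\le T}\|d^i\|\Big).$$

Taking the maximum over $n$ shows that both terms on the left are $O(1)$.

Put $w^n:=P_Vu^n$. Since $w^{n_0}=0$, we have $\|Kw^n\|=O(1)$, and hence $\|w^n\|=O(\bar D^{1/2})$. Also $\langle p^\pm,u^n\rangle\ge\bar D/12-O(\delta^2\bar D)\ge\bar D/24$. Thus, for $k\ge2$,

$$u_k^n\ge\frac{\bar D}{60m}-O(\bar D^{1/2})\ge\bar D^{1/2}\Big(\frac1{60\delta^2}-O(1)\Big)>0 .$$

The projection therefore acts only on the first coordinate. That is, for $n_0\le n<T$,

$$d^{n+1}=\beta_nd^n+b-Qy^n+F_ne_1,\qquad F_n\ge0,\quad F_nu_1^{n+1}=0,\quad F_{n_0}=F. \tag{22}$$

*Step 3: later contacts are weak.* For $n_0\le i<T$,

$$\langle p,b-Qy^i\rangle=\langle p,b-Qu^{n_0}\rangle-\langle Qp,y^i-u^{n_0}\rangle=O(1/\bar D),$$

because $\|Qp\|\le\mu_+\le2/\bar D^2$. Suppose that $F_n>0$ for some $n\in(n_0,T)$, and take the last such $n$. Pair (22) with $p$ and sum. By (17),

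$$p_1\sum_{i=n_0+1}^{n}F_i=\langle p,d^{n+1}-d^{n_0+1}\rangle+O(\delta^2)=p_1(d_1^{n+1}-d_1^{n_0+1})+O(\delta).$$

Here $d_1^{n_0+1}=0$, and $d_1^{n+1}\le0$ because $u_1^{n+1}=0$. Whether or not such an $n$ exists, we conclude that

$$\sum_{n_0<i<T}F_i=O(\delta). \tag{23}$$

*Step 4: the oscillation.* Projecting (22) onto $V$ gives

$$w^{n+1}=(2I-Q)w^n-w^{n-1}+\sqrt2\,\delta F_n\psi-(\gamma_nI+\beta_nQ)P_Vd^n,$$

with $w^{n_0-1}=w^{n_0}=0$. The norms of the last term sum to $O(\delta^2)$ over $n_0\le n<T$. This follows from (17), $\|d^n\|=O(1)$ and $\|QP_V\|=O(1/\bar D)$.

The fundamental solution of $w^{n+1}=(2I-Q)w^n-w^{n-1}$ on $V$ is the operator $H_l$ given by

$$H_l\psi_j=\frac{\sin l\theta_j}{\sin\theta_j}\psi_j,\qquad\text{so that}\qquad KH_l\psi_j=\frac{\sin l\theta_j}{\cos(\theta_j/2)}\psi_j .$$

In particular $\|KH_l\|\le2$. Variation of constants and (23) yield

$$Kw^{n_0+iL}=\sqrt2\,\delta F\,KH_{iL}\psi+O(\delta^2)=\sqrt2\,\delta F\phi_i+O(\delta^2).$$

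Together with (18) and $\|KP_Vd^n\|=O(\bar D^{-1/2})$, this proves (20). □

**Lemma 3.9.** *Run the IPTA from zero on the core problem with stepsizes in $(0,2)$. Then $\|P_V(h-Ku^n)\|=O(\delta^2)$ for all $n$.*

***Proof.*** Put $g^n:=(u^n-u^{n+1})/s_n$ and $\xi^n:=Qu^n-b-g^n$. By (2), $\xi^n\ge0$ and $\langle\xi^n,u^{n+1}\rangle=0$. Consequently,

$$0\le\langle\xi^{n+1}-\xi^n,g^{n+1}\rangle=\langle(I-s_nQ)g^n-g^{n+1},g^{n+1}\rangle .$$

Hence $\|g^{n+1}\|\le\|g^n\|\le\dots\le\|g^0\|\le\|b\|=O(1/\bar D)$.

Since $\langle\xi^n,g^n\rangle\ge0$, we also have

$$f(u^{n+1})-f(u^n)=-s_n\langle g^n+\xi^n,g^n\rangle+\tfrac12s_n^2\|Kg^n\|^2\le0 .$$

Thus $\|Ku^n\|\le2\|h\|$. By (18), $|\langle p^+,Qu^n\rangle|\le2\sqrt{\mu_+}\|h\|=O(1/\bar D)$, and so $\langle p^+,\xi^n\rangle=O(1/\bar D)$.

All entries of $p^+$ are at least $1/(5m)$, and $\xi^n\ge0$. Therefore $\|\xi^n\|=O(m/\bar D)$. From $QP_Vu^n=P_V(g^n+\xi^n)$ we get $\|KP_Vu^n\|=O(m\bar D^{-1/2})=O(\delta^2)$. Now use (18). □

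***Proof of Theorem 3.6.*** By (19), $\sum_i\|\phi_i\|^2=2m$, so at least $m$ of the $\phi_i$ satisfy $\|\phi_i\|^2\ge1/4$. Denote $m$ of the corresponding vectors $-\phi_i/2$ by $v_1,\dots,v_m$. They lie in $V$, and $\sum_iv_iv_i^\top\preceq I/2$.

Let $\rho^n:=h-Ky^n$ be the residuals of the inertial run on the core problem. By Lemma 3.8, there is an absolute $c'>0$ such that, for small $\delta$,

$$\eta_i:=\max_{n\le T}\langle v_i,\rho^n\rangle\ge c'\delta .$$

Let $n_i$ be the first time at which this maximum is attained. Number the vectors so that $n_1\le\dots\le n_m$.

For $\varepsilon\in[0,1]^m$, form a matrix $R$ containing, for each $i$, exactly $\lfloor(c'\delta\bar D/2)^2\rfloor$ copies of the column $(1+\varepsilon_i)v_i/(\bar D\eta_i)$. Then $RR^\top\preceq I/2$. The final problem has all weights equal to $1/\bar D$, and its operator and data are

$$\tilde K:=\begin{pmatrix}K&R&0\\0&0&1\end{pmatrix},\qquad\tilde h:=\begin{pmatrix}h\\0\end{pmatrix}.$$

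Since $Q+RR^\top\preceq I$, we have $\|\tilde K\|=1$ for every $\varepsilon$. By (17) and (18), the ratio is $O(\sqrt{X_T})$. The last coordinate is never activated.

Suppose that the coordinates belonging to $R$ vanish in $u^0,\dots,u^n$. Then the inertial run agrees so far with the core run, and each copy of the $i$th column receives in $u^{n+1}$ the value

$$\bar D^{-1}\big((1+\varepsilon_i)\langle v_i,\rho^n\rangle/\eta_i-1\big)_+. \tag{24}$$

Start from $\varepsilon=0$ and choose $\varepsilon_m,\varepsilon_{m-1},\dots,\varepsilon_1>0$ in this order. Take $\varepsilon_i$ so small that two conditions hold:

- $(1+\varepsilon_i)\langle v_i,\rho^n\rangle<\eta_i$ for all $n<n_i$;
- for each $j>i$, the copies of the $j$th column are still positive in $u^{n_j+1}$.

The first is possible by the definition of $n_i$, and the second because each iterate is continuous in $\varepsilon$. With this choice, (24) shows that no coordinate belonging to $R$ is nonzero in $u^0,\dots,u^{n_i}$. The copies of the $i$th column then receive the value $\varepsilon_i/\bar D>0$ in $u^{n_i+1}$, which continues the induction. In the end all $m\lfloor(c'\delta\bar D/2)^2\rfloor$ columns of $R$ are activated.

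For the IPTA, Lemma 3.9 bounds the inner product of any column of $R$ with any core residual by $O(\delta)/\bar D$ in absolute value. For small $\delta$ this is at most half the weight. By induction, the IPTA never leaves the $m+2\le\bar D^{1/2}$ core coordinates, which proves (b).

The IPTA converges to a solution, and the same bound holds in the limit. Hence $J$ consists of core coordinates. As the core matrix is invertible, (c) follows.

Finally, fix $\delta$ small enough for all the requirements above, and take $C_*\ge\delta^{-8}$ large enough for the bound on the ratio. The number of columns of $R$ is then at least $c_*\bar D^{5/2}$ for an absolute $c_*>0$, which proves (a). □

***Proof of Theorem 3.2(i).*** Take $K=I$ on $\mathbb R^N$ with $N=\lfloor\kappa^2/4\rfloor$, $\omega=\mathbf 1$ and $h=2\cdot\mathbf 1$. Then $u^1=\mathbf 1$, so $\mathcal A_\beta(\kappa)\ge\lfloor\kappa^2/4\rfloor$.

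Next we show that the rate forces $X_n$ to grow. Fix $n\ge1$, put $\mu:=1/(4X_n)$, and take

$$K=\operatorname{diag}(\sqrt\mu,1),\qquad h=(2/\sqrt\mu,0),\qquad\omega=(1,1).$$

The solution is $\bar u=(1/\mu,0)$. By (16), $u^n=(x_n(\mu),0)$ with $x_n(\mu)\le1/(4\mu)$. Hence $r_n\ge\frac9{32}\mu\|\bar u\|^2$, and the rate assumption gives

$$X_n\ge\frac9{128C_0}\,n^\alpha. \tag{25}$$

Let $\alpha>1$ and let $\kappa$ be large. Let $n$ be the largest index with $C_*^2X_n\le\kappa^2$. Since $X_{n+1}\le3X_n$, we have $X_n\ge\kappa^2/(3C_*^2)$. By (25), $n\le C\kappa^{2/\alpha}$. Choose $T\le n$ maximizing $D_T$. Then, by (15),

$$c''\kappa^{2-2/\alpha}\le X_n/n\le D_T\le\sqrt{2X_T}\le\kappa ,$$

where $C$ and $c''>0$ depend only on $\alpha$ and $C_0$. For large $\kappa$, Theorem 3.6 applies. It gives a problem of ratio at most $\kappa$ with at least $c\kappa^{5-5/\alpha}$ activations. Its properties (b) and (c), together with [14, Lemma 3.4], give the remaining assertions. □

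**Remark 2.** (i) The proof of the upper bound uses only Lemma 2.1, the estimate $\|\bar u\|\le\kappa/2$ and the activation test leading to (13). All three hold for soft thresholding, with an absolute value in the test. Thus Theorem 3.2(ii) also holds for the signed $\ell_1$ problem. In particular, classical FISTA, started at zero with stepsize $1/\|K\|^2$, activates $O(\kappa^{5/2})$ coordinates. The lower bound $c\kappa^{5-5/\alpha}$ uses the nonnegativity constraint and is not claimed for the signed problem.

(ii) The lower bound covers restarts at predetermined times, since $\beta$ need not be monotone and may vanish. It does not cover adaptive restarts or variable stepsizes. The count $|\Lambda|$ ignores magnitudes, and the spurious entries in the example may be very small. We have not tried to optimize the logarithmic factor for $\alpha\le5/3$.
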